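\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\clip}{\operatorname{clip}}

\title{SketchMax: Optimal Data Mixtures from\\ Sublinear Data via Unbiased Proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data mixtures are commonly chosen in a small pilot experiment and then used for a much larger training run. We ask how small the pilot can be when the goal is the mixture that solves group distributionally robust optimization (group DRO) in function space. For $k$ groups, $d$ equally likely inputs and accuracy $\eps$, we prove upper and lower bounds of the form
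\[
k/\eps^2+d^{1-1/q}(k/\eps^2)^{1/q}
\]
on the number of samples, where $q$ is a polynomial approximation degree of the loss. Training a model takes $\Omega(d/\eps)$ samples. For squared error $q=2$ and the bounds match up to logarithms, so the cost of the mixture grows only as $\sqrt{kd}/\eps$. For cross-entropy $q$ grows as $\log(1/\eps)$, with the same explicit leading constant in both bounds, so no square-root rate is possible. The exponents of $k$ and $d$ survive arbitrary known covariate shift. If the covariate distribution is unknown, $\Omega(d/\log d)$ samples are needed. Our method, SketchMax, finds the mixture using proxies that are far too noisy to predict anything.
\end{abstract}

\section{Introduction}

A model that serves several populations is often judged by its loss on the worst of them. Minimizing this loss is group DRO~\cite{sagawa}. Thudi and Maddison~\cite{mixmax} showed that in function space the problem reduces to choosing a data mixture: one maximizes the Bayes risk over the mixture weights, and then trains on the maximizer. Their method, MixMax, estimates the weights from a proxy model for each group. They left open the analysis of this estimator, the design of better ones, and losses other than cross-entropy and squared error. They also named the modeling of covariate shift as their main limitation.

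These questions share a root. Mixture selection is useful as a separate stage only if it is cheaper than the training it prepares, and practical methods are built on the premise that it is~\cite{doremi,regmix,olmix}. A mixture has only $k$ parameters. However, it depends on the Bayes risk, and a weak proxy cannot tell noise from signal that it has not yet learned. As far as we know, existing guarantees for group DRO weights all pass through an accurate predictor.

We show that an accurate predictor is unnecessary, and we determine what is needed in its place. Comparing the losses of $k$ groups costs about $k/\eps^2$ samples, and seeing each of $d$ inputs costs about $d$. When $d$ is the larger of the two, the optimal mixture costs a \emph{weighted geometric mean} of them, with weights set by the loss. For squared error the pilot can leave almost every input unseen. For cross-entropy the exponent of $d$ tends to one as $\eps\to0$, although the pilot still avoids the $d/\eps$ cost of training.

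Our algorithm keeps unbiased sketches of the Bayes optimal function of the current mixture. A sketch is very noisy at each input, but its noise averages out when we compare groups. A bandit algorithm uses these comparisons to choose where to sample next. The main difficulty is that the sketches must be reused, so the mixture becomes correlated with their noise. Our contributions are:
\begin{enumerate}
\item Upper and lower bounds on the number of samples needed to find the optimal mixture, for a general class of proper losses.
\item The optimal rate $\widetilde\Theta(k/\eps^2+\sqrt{kd}/\eps)$ for squared error, attained over any $d$-dimensional linear function space, and a proof that only quadratic entropies admit this rate.
\item An algorithm with the same exponents of $k$ and $d$ under arbitrary known covariate shift, and a lower bound showing that knowledge of the covariates is necessary.
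\end{enumerate}

\section{Preliminaries}

There are $k\ge2$ distributions $P_1,\dots,P_k$ on $\mathcal X\times\mathcal Y$. Group $i$ has covariate distribution $p_i$, Bayes optimal function $f_i$, and risk $R_i(f)=\E_{P_i}\cL(f(x),y)$. For weights $w\in\R_+^k$ let $P_w=\sum_iw_iP_i$, $p_w=\sum_iw_ip_i$, and
\[
f_w(x)=\frac{\sum_iw_ip_i(x)f_i(x)}{p_w(x)},\qquad G(w)=\sum_iw_iR_i(f_w).
\]
For our losses $f_w$ minimizes $\sum_iw_iR_i$. In particular, writing $e_i$ for a standard basis vector,
\begin{equation}\label{eq:leader}
G(w+se_i)\ge G(w)+sR_i(f_{w+se_i})\qquad(s\ge0).
\end{equation}
On the simplex $\Delta^k$, $G$ is the MixMax objective. The minimax theorem~\cite{sion,mixmax} gives
\[
\OPT:=\inf_f\max_iR_i(f)=\max_{\lambda\in\Delta^k}G(\lambda).
\]
We judge a mixture by the model that ideal training on it would produce:
\[
\gap(\lambda)=\max_iR_i(f_\lambda)-\OPT .
\]
An algorithm draws samples one at a time from groups of its choice. It \emph{finds an $\eps$-optimal mixture} if, on every instance, it returns $\lambda$ with $\gap(\lambda)\le\eps$ with probability at least $2/3$.

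Unless stated otherwise, $\mathcal X=[d]$, $\mathcal Y=[m]$ for a fixed $m\ge2$, and predictors are all functions from $\mathcal X$ to $\cO=\{u\in\Delta^m:\min_yu_y\ge a\}$, where $0\le a<1/m$. We assume $f_i(x)=P_i(\cdot\mid x)\in\cO$. Let $N(k,d,\eps)$ be the smallest sample budget with which an $\eps$-optimal mixture can be found when every $p_i$ is uniform.

We call a loss $\cL:\cO\times\mathcal Y\to\R_+$ \emph{regular} if it is convex and Lipschitz in its first argument, it is proper (each $u$ minimizes $u'\mapsto\sum_yu_y\cL(u',y)$), and its entropy $H(u)=\sum_yu_y\cL(u,y)$ is $\kappa$-strongly concave for some $\kappa>0$. Squared error $\|u-e_y\|^2$ with $a=0$ is regular. So is cross-entropy with $a>0$, which is the assumption made in~\cite{mixmax}. The contrast $B_{yy'}(u)=\cL(u,y)-\cL(u,y')$ is the derivative of $H$ along $e_y-e_{y'}$. For $0\le\delta<1/m-a$, let $\cO_\delta=\{u\in\Delta^m:\min_yu_y\ge a+\delta\}$ and
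\[
\cE_r(\delta)=\max_{y,y'}\ \min_{\deg Q\le r}\ \max_{u\in\cO_\delta}|B_{yy'}(u)-Q(u)|,
\]
where $Q$ ranges over polynomials. For $r=-1$ only $Q=0$ is allowed.

Throughout, $0<\eps\le1/4$. The constants $C,c>0$ depend only on $(\cL,m,a)$ and may change between lines. Tildes hide powers of $\log(kd/\eps)$, and $\clip_b$ is projection onto $[-b,b]$.

\section{Optimal Mixtures Need Less Data than Optimal Models}

Learning a predictor with excess risk $\eps$ takes $\Omega(d/\eps)$ samples for small $\eps$, even when all groups coincide, by the standard Assouad argument. The cost of the mixture is instead governed by
\[
\Phi_q=\frac{k}{\eps^2}+d^{1-1/q}\Big(\frac{k}{\eps^2}\Big)^{1/q}.
\]
To see why, note that a term of degree $q$ in the entropy is invisible until $q$ labels fall on the same input. With $n\ll d$ samples this happens on the order of $n^q/d^{q-1}$ times, and comparing $k$ groups takes $k/\eps^2$ such observations. Theorem~\ref{thm:main} shows that this count can be attained, and that no adaptive sampling scheme improves on it.

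\begin{theorem}[Cost of the Optimal Mixture]\label{thm:main}
Let $\cL$ be regular.
\begin{enumerate}
\item[(a)] If $q\ge2$ and $\cE_{q-1}(0)\le c\eps$, then
\[
N(k,d,\eps)\le Cq^7\log^2(qkd/\eps)\,\Phi_q .
\]
\item[(b)] Let $q\ge1$, $0<\delta<1/m-a$ and $\cE=\cE_{q-2}(\delta)$. If $\eps\le\min\{\delta\cE/12,\ \kappa\delta^2/3\}$ and $d\ge C\eps^{-2}\log k$, then
\[
N(k,d,\eps)\ge c\,d^{1-1/q}\big(\delta^2\cE^2\,k/\eps^2\big)^{1/q}.
\]
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Squared Error and Cross-Entropy}

\begin{corollary}[The Loss Sets the Exponent]\label{cor:losses}
Let $\cL$ be regular, let $\eps$ be sufficiently small, and let $d\ge C\eps^{-2}\log k$.
\begin{enumerate}
\item If $H$ is a polynomial of degree $q$, then $N=\widetilde\Theta(\Phi_q)$. In particular, squared error has
\[
N=\widetilde\Theta\big(k/\eps^2+\sqrt{kd}/\eps\big).
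\]
\item If $H$ is not a polynomial, then for every $q$ there are $c_q,\eps_q>0$ such that $N\ge c_q\Phi_q$ whenever $\eps\le\eps_q$.
\item For cross-entropy, let $b=1-(m-1)a$ and $\rho=(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$. Then
\[
c\,\Phi_{q_-}\le N\le\widetilde O(\Phi_{q_+})\quad\text{for integers}\quad q_\pm=\frac{\log(1/\eps)}{\log\rho}+O(\log\log(1/\eps)).
\]
In particular $N=\widetilde O(d+k/\eps^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Strong concavity gives $\cE_{-1}(\delta)>0$, so Theorem~\ref{thm:main}(b) with $q=1$ gives $N\ge ck/\eps^2$. If $H$ has degree $q$, then $\cE_{q-1}(0)=0<\cE_{q-2}(\delta)$, which proves the first claim. If $H$ is not a polynomial, then for each $q$ we have $\cE_{q-2}(\delta)>0$ for small $\delta$, which proves the second. For cross-entropy, apply Fact~\ref{fact:ce} with $\delta=0$ for the upper bound and $\delta=1/\log(1/\eps)$ for the lower bound. The latter gives $N\ge cd^{1-1/q_-}k^{1/q_-}$, and $\eps^{-2/q_-}=O(1)$.
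\end{proof}

For squared error the upper bound needs neither a finite domain nor uniform covariates. In the next theorem $f_i$ and $\OPT$ are defined relative to the stated class of predictors.

\begin{theorem}[Square-Root Rate in Any Linear Space]\label{thm:linear}
Let the groups share a known covariate distribution $\mu$ on an arbitrary space. Let $y\in\R^m$ with $\|y\|\le1$, and let $\cL(u,y)=\|u-y\|^2$. Suppose that each coordinate of the predictor ranges over a $d$-dimensional subspace $\cF\subset L^2(\mu)$. Then an $\eps$-optimal mixture can be found from
\[
C\log(1/\eps)\Big(\frac{k\log k}{\eps^2}+\frac{\sqrt{kd\log k}}{\eps}\Big)
\]
samples, where $C$ is an absolute constant.
\end{theorem}

This also covers non-parametric problems. Suppose the scalar regression functions $f_i$ lie in an $s$-H\"older ball on $[0,1]^D$. A space $\cF$ of piecewise polynomials of dimension $O(\eps^{-D/(2s)})$ leaves orthogonal residuals with $\|f_i^\perp\|^2\le\eps$. Restoring the residuals changes $R_i(f_\lambda)$ by $\|f_\lambda^\perp\|^2-2\langle f_i^\perp,f_\lambda^\perp\rangle=O(\eps)$, so it changes $G$ and every gap by $O(\eps)$. The optimal mixture over \emph{all} functions therefore costs $\widetilde O(k/\eps^2+\sqrt k\,\eps^{-1-D/(4s)})$ samples. The classical cost of learning one such function is $\eps^{-1-D/(2s)}$.

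\subsection{Known Covariate Shift Does Not Change the Exponents}

\begin{theorem}[Known Covariates]\label{thm:shift}
Let $\cL$ be regular, $q\ge2$ and $\cE_{q-1}(0)\le c\eps$. Let $p_1,\dots,p_k$ be arbitrary known distributions on $[d]$. Then an $\eps$-optimal mixture can be found from
\[
K\Big(k\log^2k+d^{1-1/q}(k\log^2k)^{1/q}\Big)
\]
samples, where $K$ depends only on $(\cL,m,a,q,\eps)$.
\end{theorem}

No overlap or density ratio condition is needed. Uniform covariates are a special case, so the lower bounds above still apply. The densities $p_i$ are an input here, as they are in MixMax. The next result shows that without them no power of $d$ can be saved, even when there is no shift.

\begin{theorem}[Unknown Covariates]\label{thm:unknown}
There is an absolute constant $\eps_0>0$ such that, for squared error with binary labels and two groups sharing an unknown covariate distribution on $[d]$, finding an $\eps_0$-optimal mixture takes $\Omega(d/\log d)$ samples.
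\end{theorem}

\section{SketchMax}\label{sec:method}

\begin{algorithm}[t]
\caption{SketchMax (common covariate distribution $\mu$)}\label{alg}
\textbf{Require:} Sketch map $\psi$, score $S$ with $r$ proxy arguments, length $n$, step size $\eta$, number of phases $J$.\\
\textbf{Initialize:} $\lambda^0\gets(1/k,\dots,1/k)$.
\begin{algorithmic}[1]
\FOR{$h=0,\dots,J-1$}
\STATE $W_j\gets1$ for all $j\in[k]$
\FOR{$t=1,\dots,2n$}
\IF{$t\le n$}
\STATE $\alpha_t\gets\lambda^h$
\ELSE
\STATE $s_t(x,y)\gets S(\hat f^1_{t-1}(x),\dots,\hat f^r_{t-1}(x);y)$ and $V_t\gets\int\sup_ys_t(x,y)^2\,d\mu(x)$
\STATE $\pi\gets W/\sum_jW_j$; draw $i_t\sim\pi$ and $z\sim P_{i_t}$; set $\alpha_t\gets e_{i_t}$
\STATE $W_j\gets W_j\exp\big(\clip_1(\eta s_t(z)\mathbf 1\{j=i_t\}/\pi_j)+\min\{\eta^2V_t/\pi_j,2\}\big)$ for all $j$
\ENDIF
\STATE Draw fresh independent samples $z_t^1,\dots,z_t^r\sim P_{\alpha_t}$
\STATE $\lambda_t\gets\frac1t\sum_{t'\le t}\alpha_{t'}$ and $\hat f_t^l\gets\frac1t\sum_{t'\le t}\psi_{z_{t'}^l}$ for $l\in[r]$
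\ENDFOR
\STATE $\lambda^{h+1}\gets\lambda_{2n}$ and $\bar\lambda^h\gets\frac1n\sum_{t=n}^{2n-1}\lambda_t$
\ENDFOR
\RETURN $\sum_h2^h\bar\lambda^h/(2^J-1)$
\end{algorithmic}
\end{algorithm}

\paragraph{Case 1: No Covariate Shift}
Algorithm~\ref{alg} has two ingredients. A \emph{sketch} turns a sample $z=(x,y)$ into a function $\psi_z$ with $\E_{z\sim P_i}\psi_z=f_i$. A \emph{score} $S(u_1,\dots,u_r;y)$ is affine in each $u_l$, and on the diagonal it approximates the part of the loss that depends on the label.

For Theorem~\ref{thm:linear}, let $\phi_1,\dots,\phi_d$ be an orthonormal basis of $\cF$. We take
\[
\psi_z=y\sum_{j=1}^d\phi_j(x)\phi_j,\qquad r=1,\qquad S(u;y)=\|y\|^2-2\langle y,u\rangle.
\]
For Theorem~\ref{thm:main}, we take $\psi_z=d\,\mathbf 1_{\{x\}}e_y$ and $r=q-1$. Let $Q_y$ be a polynomial of degree at most $r$ within $\eps$ of $B_{y1}$ on $\cO$. Then $S(\cdot\,;y)$ is its polar form, the unique symmetric function that is affine in each argument and satisfies $S(u,\dots,u;y)=Q_y(u)$.

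In both settings the ideal score
\[
\gamma_j(\lambda)=\E_{P_j}S(f_\lambda(x),\dots,f_\lambda(x);y)
\]
is bounded by $C$. It equals $R_j(f_\lambda)$ up to an error of at most $\eps$ and a term that does not depend on $j$. The bias of the score actually used at time $t$ is
\[
\zeta_t=\max_j\big|\E_{z\sim P_j}s_t(z)-\gamma_j(\lambda_{t-1})\big|.
\]
The next lemma asks that this bias be small, but allows the proxies to have very large variance.

\begin{lemma}[Noisy Proxies Suffice]\label{lem:proxy}
Suppose that $\E V_t\le V$ and $\E\zeta_t=O(\eps)$ for all $t>n$ in every phase, where $V\ge1$. Let $n\ge CkV\eps^{-2}\log k$, $\eta=\sqrt{\log k/(knV)}$ and $J=\lceil\log_2(1/\eps)\rceil$. Then the output of Algorithm~\ref{alg} has expected gap $O(\eps)$.
\end{lemma}

We will show that $V$ behaves like $(1+d/n)^{q-1}$. Solving $n\approx kV/\eps^2$ gives $n\approx\Phi_q$.

\paragraph{Case 2: Covariate Shift}
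Now $f_\lambda$ is not linear in $\lambda$, so we cannot average iterates. We need a single iterate at which all $k$ risks are small. We therefore use greedy ascent on unnormalized weights, with $|w|=\sum_iw_i$:
\begin{enumerate}
\item Start from a mixture $w=\nu$ that covers the inputs of every group.
\item While $|w|<1/\eps$, compute estimates $\hat R_i(w)$ of $R_i(f_w)$, select the largest (breaking ties by index), and multiply its weight $w_i$ by $1+\eps$.
\item Among the weights at which estimates were computed, take the one with the smallest $\max_i\hat R_i(w)$ and return $w/|w|$.
\end{enumerate}
There can be order $k\log k$ steps, which is too many for fresh samples. Instead each group is evaluated on its own random set of inputs. Given the data of the other groups, the data of group $i$ then affects the run only through the $O(\log k)$ steps at which $i$ is selected. Appendix~\ref{app:shift} constructs $\nu$ and $\hat R_i$.

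\section{Related Work}

\paragraph{Distributionally Robust Optimization}
Playing a bandit algorithm against an online learner is a standard approach to group DRO~\cite{hjz,soma}, and greedy sampling of the worst group appears in~\cite{abernethy}. For classes of VC dimension $d$, a robust predictor costs $\widetilde\Theta((d+k)/\eps^2)$ samples~\cite{zhang}; see also~\cite{peng}. These algorithms output a predictor, so their cost is at least linear in $d$. Wang, B\"uhlmann and Guo~\cite{wang} estimate robust aggregation weights by correcting the bias of fitted source models, and Guo et al.~\cite{guo} analyze a related cross-entropy problem. Our bounds apply at sample sizes where no source model can be estimated. Our weight update combines the optimism of Exp3.P~\cite{auer} with the clipping of Clarkson, Hazan and Woodruff~\cite{clarkson}. Counting the possible runs in Case 2 is a description length argument in the style of~\cite{dwork}.

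\paragraph{Data Mixing}
DoReMi~\cite{doremi} and RegMix~\cite{regmix} choose weights with small proxy runs, and Olmix~\cite{olmix} studies empirically how large the proxies must be. Our target mixture and its minimax characterization are those of MixMax~\cite{mixmax}. To our knowledge, the sample complexity of finding it had not been determined.

\paragraph{Functional Estimation}
A Bayes risk can be easier to estimate than to attain~\cite{jiao}. For linear regression with known covariance, order $\sqrt d$ samples suffice~\cite{kong}. Applying such estimators to all pairs of groups gives about $k\sqrt d$ samples for squared error, so the $\sqrt d$ scaling at constant $k$ is to be expected. A $\sqrt{kd}$ rate occurs in the different problem of clustering $k$ bandit arms~\cite{thuot}, and the exponent $1-1/q$ occurs for R\'enyi entropy of integer order $q$~\cite{acharya}. Polynomial approximation and its dual, moment matching, are classical tools~\cite{lepski,wu}, as is evaluating multilinear forms on independent copies~\cite{nemirovski}. Theorem~\ref{thm:unknown} adapts the construction of Wu and Yang~\cite{wu}, and a similar barrier is known for treatment effects~\cite{zeng}. What we add is optimization over all mixtures at these sample sizes, with the joint dependence on $k$, $d$ and $\eps$.

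\section{Conclusion}

When the covariate distributions are known, the mixture that solves group DRO can be found long before a useful model can be trained. Its cost interpolates geometrically between $k/\eps^2$ and $d$, at a point fixed by the approximation degree of the loss. Squared error allows a square-root pilot. For cross-entropy at high accuracy, any guarantee for so small a pilot must use further structure in the data.

\paragraph{Limitations}
For cross-entropy the degrees in our two bounds differ by $O(\log\log(1/\eps))$, so the bounds agree to leading order in $q$ but need not agree up to logarithmic factors. Under covariate shift we have not optimized the dependence on $\eps$. Beyond squared error we treat finite domains, a fixed label set and Lipschitz losses. Finally, the gap assumes ideal training on the chosen mixture, and we have not tested the algorithms empirically.

\appendix
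\section{Proofs}

For the upper bounds we prove a gap of $O(\eps)$, in expectation or with probability at least $2/3$, assuming polynomial approximation error at most $\eps$. Markov's inequality and a rescaling of $\eps$ then give the stated results.

\subsection{Proof of Lemma~\ref{lem:proxy}}

Fix a phase. Sums over $t$ run over $n<t\le2n$, and $\E_t$ conditions on the history before step $t$. Write $\gamma_{t,j}=\gamma_j(\lambda_{t-1})$. At step $t$ put
\[
X_j=\eta s_t(z)\mathbf 1\{j=i_t\}/\pi_j,\quad \chi_j=\clip_1(X_j),\quad \beta_j=\eta^2V_t/\pi_j,\quad b_j=\min\{\beta_j,2\}.
\]
Then $|\E_tX_j-\eta\gamma_{t,j}|\le\eta\zeta_t$ and $\E_tX_j^2\le\beta_j$. For every real $X$,
\begin{equation}\label{eq:clip}
e^{\pm\clip_1(X)}\le1\pm X+X^2 .
\end{equation}

We claim that $\E_t\exp(\eta(\gamma_{t,j}-\zeta_t)-\chi_j-b_j)\le1$. If $b_j=\beta_j$, this follows from \eqref{eq:clip}. If $b_j=2$, the exponent is nonpositive, because our parameters ensure $\eta|\gamma_{t,j}|\le1$. Iterate the claim over $t$, sum over $j$, and apply Jensen's inequality. The final weights of the phase then satisfy
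\[
\E\max_j\Big[\eta\sum_t(\gamma_{t,j}-\zeta_t)-\log W_j\Big]\le\log k .
\]
Since $\chi_j\le1$ and $b_j\le2$, we also have $e^{\chi_j+b_j}\le e^{\chi_j}+9b_j\le1+X_j+X_j^2+9\beta_j$. Hence step $t$ increases $\log\sum_jW_j$, in conditional expectation, by at most
\[
\sum_j\pi_j(\E_tX_j+10\beta_j)\le\eta\,\E_t\gamma_{t,i_t}+\eta\zeta_t+10\eta^2kV_t .
\]
As $\log\sum_jW_j$ starts at $\log k$, the last two displays give
\[
\E\max_j\sum_t(\gamma_{t,j}-\gamma_{t,i_t})\le\frac{2\log k}{\eta}+10\eta knV+2\sum_t\E\zeta_t=O(n\eps).
\]
The same bound holds with $R_j(f_{\lambda_{t-1}})$ in place of $\gamma_{t,j}$, at an additional cost of $2n\eps$.

Next apply \eqref{eq:leader} with $w=(t-1)\lambda_{t-1}$ and $s=1$. The function $G$ is homogeneous of degree one, and $R_j(f_\lambda)$ is $C$-Lipschitz in $\lambda$ for the $\ell_1$ norm. Therefore
\[
R_{i_t}(f_{\lambda_{t-1}})\le tG(\lambda_t)-(t-1)G(\lambda_{t-1})+C/n .
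\]
Sum over $t$. Since $f_\lambda$ is linear in $\lambda$ and the loss is convex,
\[
\E\max_jR_j(f_{\bar\lambda^h})\le\E\big[2G(\lambda^{h+1})-G(\lambda^h)\big]+O(\eps).
\]
After multiplication by $2^h$, the terms in $G$ telescope to $2^JG(\lambda^J)-G(\lambda^0)\le2^J\OPT$. By convexity again, the expected worst-group risk of the output is at most $\frac{2^J}{2^J-1}\OPT+O(\eps)=\OPT+O(\eps)$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

Norms and inner products of functions are in $L^2(\mu;\R^m)$. Here $f_i$ is the projection of the regression function onto $\cF^m$. Thus $\|f_i\|\le1$, $\E_{P_i}\psi_z=f_i$ and $\E_{P_i}\|\psi_z\|^2\le d$. The error
\[
\hat f^1_t-f_{\lambda_t}=\frac1t\sum_{t'\le t}\big(\psi_{z^1_{t'}}-f_{\alpha_{t'}}\big)
\]
is an average of martingale differences, so its expected squared norm is at most $d/t$. Since $V_t\le2+8\|\hat f^1_{t-1}\|^2$, we may take $V=18+16d/n$.

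For each $j$, the variable $\langle f_j,\psi_z\rangle=\langle f_j(x),y\rangle$ has second moment at most one under every group. Hence $\E\langle f_j,\hat f_t^1-f_{\lambda_t}\rangle^2\le1/t$, and
\[
\E\zeta_t=2\,\E\max_j|\langle f_j,\hat f^1_{t-1}-f_{\lambda_{t-1}}\rangle|\le2\sqrt{k/n}.
\]
Lemma~\ref{lem:proxy} applies once $n\ge C(k\eps^{-2}\log k+\eps^{-1}\sqrt{kd\log k})$. The algorithm uses $3nJ$ samples. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:upper}

\paragraph{Size of the score}
Drop the last label coordinate, in the sketches as well, so that $\cO$ is a convex body in $\R^{m-1}$. On a convex body of width $\omega$, a polynomial of degree at most $r$ satisfies $\sup|\nabla Q|\le(4r^2/\omega)\sup|Q|$~\cite{wilhelmsen}. Iterating gives $\|D^jQ_y(u)\|\le C(Ar^2)^j$ on $\cO$, where $A\ge1$ depends only on $\cO$. The polar form has the expansion
\[
S(u+\xi_1,\dots,u+\xi_r;y)=\sum_{I\subset[r]}\frac{(r-|I|)!}{r!}\,D^{|I|}Q_y(u)[\xi_l:l\in I],
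\]
because the right side is symmetric, multi-affine, and equal to Taylor's formula on the diagonal. So for $u\in\cO$,
\begin{equation}\label{eq:score}
|S|\le C\prod_l(1+Ar^2|\xi_l|),\qquad|\nabla_{l'}S|\le Cr^2\prod_l(1+Ar^2|\xi_l|),
\end{equation}
where $\nabla_{l'}$ is the gradient in argument $l'$.

\paragraph{Parameters}
Put $\ell=\log(nd)$ and $V=e(1+Cr^5\ell d/n)^r$. We require
\begin{equation}\label{eq:n}
n\ge Cr^5\ell\,kV/\eps^2 .
\end{equation}
As $(1+v)^r\le\max\{e,(2rv)^r\}$ for $v\ge0$, this holds once $n\ge Cr^6\ell\,\Phi_q$. We can therefore take $n=O(q^6\log(qkd/\eps)\Phi_q)$. The algorithm uses $(2r+1)nJ$ samples, as claimed. By Lemma~\ref{lem:proxy}, it remains to show that $\E V_{t+1}\le CV$ and $\E\zeta_{t+1}\le C\eps$ for each $n\le t<2n$.

\paragraph{Variance}
Fix a phase and such a $t$. Reveal the samples $z^l_{t'}$, $t'\le t$, one at a time in the order they are drawn, always conditioning on everything that preceded them. Let $M_l$ be the running sum of $\psi_{z^l_{t'}}-f_{\alpha_{t'}}$ in stream $l$. At the last stage, $\hat f^l_t=f_{\lambda_t}+M_l/t$. Define
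\[
\Psi(x)=\prod_l\big(1+Ar^2|M_l(x)|/n\big).
\]
Each increment of $M_l(x)$ has conditional mean zero, conditional second moment at most $d$, and norm at most $2d$.

Let $\beta=A^2r^5/n^2$. From $(1+v)^2\le(1+1/r)(1+rv^2)$ we get $\Psi(x)^2\le e\prod_l(1+\beta|M_l(x)|^2)$. If $n_l$ samples remain to be revealed in stream $l$, then $\prod_l(1+\beta|M_l(x)|^2+\beta dn_l)$ is a supermartingale, since one factor changes at a time. So at every stage
\[
\E\Psi(x)^2\le e(1+2\beta dn)^r\le V .
\]
By \eqref{eq:score}, $\E V_{t+1}\le CV$.

Freedman's inequality and a union bound show that, with probability at least $1-n^{-2}$, we have $|M_l(x)|\le C(\sqrt{nd\ell}+d\ell)$ for all $l$, all $x$ and all stages. On this event $Ar^2|M_l(x)|/n\le1/r+Cr^5\ell d/n$, and so $\max_x\Psi(x)\le V$ throughout.

\paragraph{Bias}
For a \emph{fixed} pair $(j,\lambda)$, consider the process
\[
Y(j,\lambda)=\E_{(x,y)\sim P_j}S\big(f_\lambda(x)+M_1(x)/t,\dots,f_\lambda(x)+M_r(x)/t;\,y\big).
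\]
It starts at $\gamma_j(\lambda)$. Suppose the next sample is $(x',y')$, in stream $l$. Let $\Gamma(x)$ be the current value of $\nabla_lS$ at $x$, averaged over $y\sim P_j(\cdot\mid x)$. As $S$ is affine in argument $l$, the increment of $Y$ is exactly $\langle\Gamma(x'),e_{y'}\rangle/t$ minus its conditional mean. Thus $Y$ is a martingale.

By \eqref{eq:score}, the increment is at most $Cr^2\max_x\Psi(x)/n$ in size, and its conditional variance is at most $Cr^4n^{-2}d^{-1}\sum_x\Psi(x)^2$. Let $\Sigma$ be the running sum of these variance bounds. It does not depend on $(j,\lambda)$, and $\E\Sigma\le Cr^5V/n$.

Stop the process if $\max_x\Psi(x)$ exceeds $V$. For $\tau=c\eps n/(r^5V)$, the increments of $\tau Y$ are then at most one in size. Hence $\exp(\pm\tau(Y-\gamma_j(\lambda))-\tau^2\Sigma)$ are supermartingales. Take a union bound over $j$ and over an $n^{-2}$-net of $\Delta^k$ in $\ell_1$, of size at most $(3n^2)^k$. While $\max_x\Psi(x)\le V$, both $Y$ and $\gamma_j$ are Lipschitz in $\lambda$ with constant $Cr^3V\le Cn$. So with probability at least $1-2n^{-2}$, at the last stage,
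\[
\sup_{j,\lambda}|Y(j,\lambda)-\gamma_j(\lambda)|\le\tau\Sigma+Ck\ell/\tau+C/n .
\]
Taking $\lambda=\lambda_t$ shows that the left side is at least $\zeta_{t+1}$. By \eqref{eq:n}, the right side has expectation at most $C\eps$.

On the exceptional event we use $\zeta_{t+1}\le C+\sqrt{V_{t+1}}$. By Cauchy--Schwarz, that event contributes at most $C\sqrt V/n\le C\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:lower}

We use the usual dual description of polynomial approximation, which follows from the Hahn--Banach and Riesz theorems.

\begin{fact}\label{fact:dual}
Let $F$ be continuous on a compact set, at uniform distance $\cE>0$ from the polynomials of degree at most $r$. Then there are a random point $U$ of the set and a random sign $s$ such that $\E[sF(U)]=\cE$, while $\E[sQ(U)]=0$ whenever $\deg Q\le r$. For $r=-1$ the pair can be taken deterministic.
\end{fact}

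\paragraph{The instances}
Let $B=B_{yy'}$ attain $\cE=\cE_{q-2}(\delta)$, and put $v=e_y-e_{y'}$. Take $(U,s)$ from Fact~\ref{fact:dual}, applied to $B$ on $\cO_\delta$ with $r=q-2$. Arrange the groups in $k'=\lfloor k/2\rfloor$ pairs $(j,\pm)$. If $k$ is odd, the spare group is a copy of $(1,+)$ and is identified with it.

Independently at each input draw $(U,s,\sigma_1,\dots,\sigma_{k'})$, and set
\[
f_{(j,\pm)}(x)=U\pm\delta\sigma_jv\in\cO .
\]
Under the null prior, the $\sigma_j$ are uniform signs, independent of each other and of $(U,s)$. Under the prior $(i,\omega)$, where $i\in[k']$ and $\omega=\pm1$, the law at each input has density $1+\omega\tau s\sigma_i$ relative to the null. Here $\tau=6\eps/(\delta\cE)\le1/2$. For a mixture $\lambda$ put $z_j=\lambda_{(j,+)}-\lambda_{(j,-)}$, so that $f_\lambda=U+\delta\langle z,\sigma\rangle v$ and $\|z\|_1\le1$.

\paragraph{A good mixture reveals $\omega$}
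By symmetry take $\omega=+1$. Bars denote expectations over the prior $(i,+)$. Let $g(\xi)=\E H(U+\delta\xi\sigma_iv)$ for $|\xi|\le1$. This function is concave, with $g'(0)=\delta\tau\cE=6\eps$. By strong concavity and $\eps\le\kappa\delta^2/3$,
\[
g(\xi)\le g(0)+6\eps\xi-\kappa\delta^2\xi^2\le g(0)+3\eps .
\]
The signs $\sigma_j$ with $j\ne i$ are centered and independent of $(U,\sigma_i)$. Averaging over them, concavity of $H$ gives $\bar G(\lambda)\le g(z_i)\le g(0)+3\eps$ for every $\lambda$. Convexity of the loss gives, in the same way,
\[
\bar R_{(i,+)}(f_\lambda)\ge\E\sum_y(U+\delta\sigma_iv)_y\,\cL(U+\delta z_i\sigma_iv,y)=g(z_i)+(1-z_i)g'(z_i).
\]
If $z_i\le0$, this is at least $g(0)+6\eps$, because $g(z_i)-z_ig'(z_i)\ge g(0)$ and $g'(z_i)\ge g'(0)$.

Both $G(\lambda)$ and $R_{(i,+)}(f_\lambda)$ are averages of $d$ independent terms of the form $\varphi_x(\langle z,\sigma(x)\rangle)$, where $\varphi_x$ is bounded by $C$ and $C$-Lipschitz. By symmetrization, contraction and the Rademacher bound for the $\ell_1$ ball, their largest deviation from their means over all $\lambda$ has expectation at most $C\sqrt{\log k/d}$. By the assumption on $d$, both deviations are at most $\eps/2$ with probability at least $0.95$.

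On that event $z_i\le0$ forces $\gap(\lambda)\ge2\eps$, since $\OPT=\max_\lambda G(\lambda)$. A successful algorithm therefore has $\omega z_i>0$ with probability above $0.6$ under the prior $(i,\omega)$. Writing $\mathbb P_{i,\omega}$ for the law of its transcript, we obtain
\begin{equation}\label{eq:tv}
\mathrm{TV}(\mathbb P_{i,+},\mathbb P_{i,-})>0.2\qquad\text{for every }i .
\end{equation}

\paragraph{Few samples do not reveal $\omega$}
Suppose the algorithm takes $N$ samples, and let $\mathbb P_0$ be its transcript law under the null. Given any history, the posteriors at an input under the null and under $(i,\omega)$ have density ratio between $\frac{1-\tau}{1+\tau}$ and $\frac{1+\tau}{1-\tau}$. The same then holds for the two laws of the next label. Their KL divergence is at most their $\chi^2$ divergence, which is at most $16\tau^2$.

Let $q\ge2$. Suppose labels $y_1,\dots,y_n$ are observed at one input, from pairs $j_1,\dots,j_n$. Their probabilities under the two priors differ by
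\[
\omega\tau\,\E_0\Big[s\sigma_i\prod_{l\le n}\big(U_{y_l}\pm\delta\sigma_{j_l}v_{y_l}\big)\Big].
\]
Only terms of the product that are odd in $\sigma_i$ contribute, and these have degree at most $n-1$ in $U$. So the difference vanishes unless $n\ge q$ and some $j_l$ equals $i$.

Let $n_t$ count the samples at $x_t$ up to and including time $t$. Call step $t$ \emph{informative for $i$} if $n_t\ge q$ and one of these samples is from pair $i$. At all other steps the next label has the same law under both priors. If $I_i$ is the number of informative steps, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_{i,\omega})\le16\tau^2\E_0I_i$ for both $\omega$.

The inputs are independent and uniform whichever groups are chosen, so $n_t-1\sim\mathrm{Bin}(t-1,1/d)$. Using $n\mathbf 1\{n\ge q\}\le q\binom{n-1}{q-1}$,
\[
\sum_i\E_0I_i\le\sum_{t\le N}\E\big[n_t\mathbf 1\{n_t\ge q\}\big]\le\frac{qN(N/d)^{q-1}}{(q-1)!}\le\frac{2N^q}{d^{q-1}} .
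\]
For $q=1$ the pair $(U,s)$ is deterministic, so the $\sigma_j$ are independent under every prior. Only samples from pair $i$ are then informative for $i$, and the final bound holds again.

Hence some $i$ has both divergences at most $32\tau^2N^q/(k'd^{q-1})$. If this were at most $1/200$, Pinsker's inequality would give $\mathrm{TV}(\mathbb P_{i,+},\mathbb P_{i,-})\le0.1$, contradicting \eqref{eq:tv}. Thus $N^q\ge ckd^{q-1}/\tau^2$, which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:shift}}\label{app:shift}

In this proof $K$ denotes constants that depend only on $(\cL,m,a,q,\eps)$. For a sufficiently large constant $K_0$ of this kind, set
\[
D=\max\{d,\ K_0k\log^2k\},\qquad\theta=(K_0k\log^2k/D)^{1/q}\le1,\qquad M=\eps D/k .
\]

\paragraph{A polynomial loss}
Let $Q_y$ have degree at most $q-1$ and be within $\eps$ of $B_{y1}$ on $\cO$. Fix $u^0\in\cO$. We have
\[
\cL(u,1)=H(u^0)+\int_0^1\sum_y(u-u^0)_yB_{y1}\big(u^0+t(u-u^0)\big)\,dt-\sum_yu_yB_{y1}(u).
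\]
Replacing $B_{y1}$ by $Q_y$ gives a polynomial $Q_0$ of degree at most $q$ within $3\eps$ of $\cL(\cdot,1)$. Hence $|\cL(u,y)-Q_0(u)-Q_y(u)|\le4\eps$ on $\cO$.

\paragraph{The starting mixture}
Discard the inputs that no group can produce. As in optimal design~\cite{kw}, let $\nu'\in\Delta^k$ maximize $\sum_x\log p_{\nu'}(x)$. First-order optimality gives $\sum_xp_i(x)/p_{\nu'}(x)\le d$ for every $i$. Let $\nu$ be the average of $\nu'$ and the uniform mixture. Then $p_i\{x:p_\nu(x)<\eps/d\}\le2\eps$ for every $i$.

Using auxiliary randomness, split each input $x$ into $\lceil Dp_\nu(x)\rceil$ equally likely \emph{cells}. This changes none of the risks $R_i(f_w)$. From now on $x$ denotes a cell. Every cell has $p_\nu(x)\le1/D$, and hence
\begin{equation}\label{eq:cell}
\sum_ip_i(x)\le2k/D .
\end{equation}
Call a cell \emph{light} if $p_\nu(x)<\eps/D$. An input that was split in two or more has cells of mass at least $1/(2D)$. So the light cells have total mass at most $2\eps$ under every $p_i$.

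\paragraph{The estimates}
Give each group a \emph{tape} of independent samples, arriving at the times of a unit-rate Poisson process. At weights $w\ge\nu$, read tape $j$ up to time $\theta Dw_j$. The counts $n_{x,y}$ of label $y$ in cell $x$ are independent Poisson variables with means $\mu_xf_w(x)_y$, where $\mu_x=\theta Dp_w(x)$. If $x$ is not light, then $\mu_x\ge\eps\theta$.

For a polynomial $Q$, define $\hat Q(x,w)$ by replacing each monomial $\prod_yu_y^{\alpha_y}$ by $\prod_y(n_{x,y})_{\alpha_y}/\mu_x^{\alpha_y}$, where $(n)_j$ is the falling factorial. A Poisson variable $n$ of mean $\xi$ satisfies
\[
\E(n)_j=\xi^j,\qquad\E(n)_j^2=\sum_{l=0}^j\binom jl^2l!\,\xi^{2j-l}.
\]
So $\hat Q(x,w)$ is unbiased for $Q(f_w(x))$. For our polynomials, its second moment is at most $K\theta^{-\deg Q}$ on cells that are not light.

Independently of the tapes, each group $i$ draws a $\mathrm{Poisson}(M)$ number of \emph{probes}. With probability $\theta$, a probe is a labeled sample from $P_i$. Otherwise it is an unlabeled cell simulated from $p_i$, at no cost. Group $i$ \emph{owns} a cell if the cell contains exactly one probe in total and that probe is from group $i$. For such a cell, if it is not light, put
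\[
Z_x(w)=\hat Q_0(x,w)+\theta^{-1}\mathbf 1\{\text{the probe is labeled}\}\,\hat Q_y(x,w),
\]
where $y$ is the label of the probe. Given ownership, $Z_x(w)$ has mean within $4\eps$ of $\E_{P_i}[\cL(f_w(x),y)\mid x]$, and second moment at most $V:=K\theta^{-q}$. Define
\[
\hat R_i(w)=\frac1M\sum_{x\text{ owned by }i,\ \text{not light}}\clip_{V/\eps}\big(Z_x(w)\big).
\]
Clipping changes the conditional mean of $Z_x(w)$ by at most $\eps$.

\paragraph{Accuracy given the other groups}
Fix $i$. Let the $\sigma$-field $\mathcal G_i$ record which cells are owned by each other group, together with the probes and complete tapes in those cells. It determines the functions $\hat R_j$ for all $j\ne i$. The data in different cells are independent, and they remain so given $\mathcal G_i$, since the conditioning is cell by cell.

Let $\Lambda_x=M\sum_jp_j(x)$, which is at most $2\eps$ by \eqref{eq:cell}. Group $j$ owns $x$ with probability $Mp_j(x)e^{-\Lambda_x}$. So, given that no other group owns $x$, group $i$ owns it with probability $Mp_i(x)(1+O(\eps))$. The $p_i$-mass of the cells owned by other groups has mean at most $2\eps$, and is a sum of independent terms bounded by $2k/D$. By a Chernoff bound, it is at most $4\eps$ except with probability $e^{-M/3}$.

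Work on this $\mathcal G_i$-measurable event, and let $w\ge\nu$ be $\mathcal G_i$-measurable. Then $\hat R_i(w)$ has conditional mean $R_i(f_w)+O(\eps)$. It is a sum of conditionally independent terms bounded by $V/(\eps M)$, with total variance $O(V/M)$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\mathbb P\big(|\hat R_i(w)-R_i(f_w)|>C\eps\ \big|\ \mathcal G_i\big)\le2e^{-c\eps^2M/V}\le2e^{-(K_0/K)\log^2k}.
\end{equation}

\paragraph{Accuracy along the run}
Each weight starts at $1/(2k)$ or more and never exceeds $2/\eps$. So it is selected at most $T=\lceil\log(4k/\eps)/\log(1+\eps)\rceil$ times, and the run has at most $kT$ steps.

At a step where $i$ is not selected, the selected group maximizes $\hat R_j(w)$ over $j\ne i$. Hence $\mathcal G_i$ and the set of steps at which $i$ is selected determine the whole run. All visited weights therefore lie in a $\mathcal G_i$-measurable set of size at most $(kT+1)^{T+1}\le e^{K\log^2k}$.

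Apply \eqref{eq:bern} to every element of this set, and take a union bound over $i$. For large $K_0$, with probability at least $0.9$, every estimate computed during the run is within $C\eps$ of the true risk.

\paragraph{The output is good}
On this event, let $v$ be the smallest value of $\max_i\hat R_i(w)$ seen in the run. A step from $w$ to $w'=w+\eps w_ie_i$ changes $f_w(x)$ by $\frac{\eps w_ip_i(x)}{p_{w'}(x)}(f_i(x)-f_w(x))$, which has norm at most $2\eps$. So the selected group has $R_i(f_{w'})\ge v-C\eps$. By \eqref{eq:leader},
\[
G(w')-G(w)\ge(|w'|-|w|)(v-C\eps).
\]
Summing up to the final weights $w$ gives $|w|\OPT\ge G(w)\ge(|w|-1)(v-C\eps)$. As $|w|\ge1/\eps$, we get $v\le\OPT+C\eps$. The returned mixture has worst-group risk at most $v+C\eps$.

\paragraph{Sample size}
The number of labeled probes is Poisson with mean $\eps\theta D$. Each $w_j$ takes one of $T+1$ deterministic values, and $\theta Dw_j\ge\frac12K_0\log^2k$. By Chernoff and union bounds, with probability at least $0.9$ there are at most $2\eps\theta D$ labeled probes, and each tape $j$ has at most $2\theta Dw_j$ samples up to time $\theta Dw_j$, for all these values. The total is then $O(\theta D/\eps)$, and the algorithm aborts if it would exceed this budget. Since $\theta D=(K_0k\log^2k)^{1/q}D^{1-1/q}$, the theorem follows. \qed

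\subsection{Proof of Theorem~\ref{thm:unknown}}

We may assume that $d$ is large and even. Use labels $y=\pm1$ and the loss $(u-y)^2$, which is twice the squared error on the simplex. Given numbers $W_x\ge0$, let
\[
\mu(x)\propto1+W_x,\qquad f_1(x)=\frac{(-1)^x}{1+W_x},\qquad f_2(x)=1 .
\]
In $L^2(\mu)$ we have $\langle f_1,f_2\rangle=0$ and $s:=\|f_1\|^2=\sum_x(1+W_x)^{-1}/\sum_x(1+W_x)$. Thus $G(\lambda)=1-\lambda_1^2s-\lambda_2^2$, which is maximized at $\lambda_1^*=1/(1+s)$. Moreover,
\[
\gap(\lambda)\ge\sum_i\lambda_i^*R_i(f_\lambda)-G(\lambda^*)=\|f_\lambda-f_{\lambda^*}\|^2\ge(\lambda_1-\lambda_1^*)^2 .
\]
So an $\eps_0$-optimal mixture determines $s$ to within $O(\sqrt{\eps_0})$.

Let $r=\lceil2\log_2d\rceil$ and $\Lambda=1+40r^2$. No polynomial $Q$ of degree at most $r$ is within $1/16$ of $1/(1+w)$ on $[1,\Lambda]$. Indeed, Markov's polynomial inequality would give $|Q'|\le2r^2/(\Lambda-1)=1/20$, whereas $Q(1)-Q(3)\ge1/8$. Conditioning on the sign in Fact~\ref{fact:dual} gives two laws $\pi_\pm$ on $[1,\Lambda]$. They have equal moments up to order $r$, and their means of $1/(1+w)$ differ by at least $1/8$.

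Draw the $W_x$ independently from $w^{-1}\pi_\pm(dw)$, with the remaining mass at zero. Under both priors $\E W=1$, $\E W^2\le\Lambda$, and the first $r$ moments agree. Also $\E(1+W)^{-1}=1-\int(1+w)^{-1}\pi_\pm(dw)$. By Chebyshev's inequality, $s$ concentrates around two values at least $1/16$ apart. For small $\eps_0$, a successful algorithm therefore identifies the prior with probability at least $2/3-o(1)$.

Suppose it uses at most $N=cd/\log d$ samples, and let $n=2N/d$. Give it, from each group, a Poisson number of samples with mean $n\sum_x(1+W_x)\ge2N$. With probability $1-o(1)$, this is enough to run it. The data at $x$ consist of three independent Poisson counts, with means $n+nW_x/2$, $nW_x/2$ and $n+nW_x$. These can be generated from one $\mathrm{Poisson}(2nW_x)$ variable, by thinning it and adding independent counts.

That variable equals $j$ with probability $\sum_{l\ge0}(-1)^l\E(2nW)^{j+l}/(j!\,l!)$. Its two laws are therefore within total variation $\sum_{j>r}(4n\Lambda)^j/j!$, which is at most $2^{-r}$ when $c$ is small. Over all inputs the total variation is at most $d2^{-r}\le1/d$, a contradiction. \qed

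\subsection{Approximation Degree of Cross-Entropy}

\begin{fact}\label{fact:ce}
Let $\rho_\delta$ be defined as $\rho$ is in Corollary~\ref{cor:losses}, with $a+\delta$ in place of $a$, so that $\log\rho_\delta=\log\rho+O(\delta)$ as $\delta\to0$. For cross-entropy and $r\ge0$,
\[
\cE_r(0)\le\frac{4\rho^{-r}}{\rho-1},\qquad\cE_r(\delta)\ge\frac{2\rho_\delta^{-(r+2)}}{r+2}.
\]
\end{fact}

\begin{proof}
Write $t\in[a,b]$ as $t=\frac{a+b}2+\frac{b-a}2\cos\varphi=\frac14(\sqrt a+\sqrt b)^2|1+\rho^{-1}e^{\mathrm i\varphi}|^2$. Then
\[
\log t=\text{const}+2\sum_{j\ge1}(-1)^{j+1}\frac{\rho^{-j}}{j}\cos j\varphi .
\]
Every coordinate of a point of $\cO$ lies in $[a,b]$. Truncating the series for both terms of $B_{yy'}(u)=\log u_{y'}-\log u_y$ gives the upper bound.

For the lower bound, replace $a$ by $a+\delta$ and change $b$ accordingly. Restrict to the edge of $\cO_\delta$ on which $u_{y'}=t$ and $u_y=a+b-t$. There $B_{yy'}=4\sum_{j\text{ odd}}\rho_\delta^{-j}j^{-1}\cos j\varphi$. Subtracting a polynomial of degree at most $r$ leaves the coefficients with $j>r$ unchanged. A cosine coefficient is at most twice the uniform norm, and one of $r+1$, $r+2$ is odd.
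\end{proof}

\end{document}
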